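# Identification-Based Regulation of Minimum-Phase Nonlinear Systems with an Unknown, Possibly Singular High-Frequency Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with adaptive output regulation of square, strongly minimum-phase nonlinear systems in normal form with known relative degree. Bin, Bernard and Marconi bounded the asymptotic regulation error by a constant times the prediction error of an identified internal model, assuming that the high-frequency gain stays close to a known constant matrix. We remove this assumption. The gain is unknown, depends on the state and may become singular, provided that the singular points met by the desired trajectories are *passable*. This covers invertible gains, exogenous singularities that fill no time interval, and transversal crossings of singular surfaces that do not involve the last state of the integrator chain. A linear periodic stabilizer, fed by sufficiently fast output samples, gives boundedness and practical regulation. If a continuous error-zeroing input exists and the identifier is stable and regular, the noise-free asymptotic error is at most the prediction error times a factor that tends to zero as one tuning parameter grows. For gains depending on the exosystem alone, our condition is also necessary for boundedness to be achievable for every drift and initial state.

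## I. Introduction

We study adaptive output regulation for the multivariable systems

$$
\dot z=f(w,z,x),\qquad \dot x=Ax+B\big(q(w,z,x)+b(w,z,x)u\big),\qquad y=x_1. \tag{1}
$$

Here $z\in\mathbb R^{n_z}$, $x=\operatorname{col}(x_1,\dots,x_r)$ and $x_i,u\in\mathbb R^m$. The pair $(A,B)$ is a chain of integrators, so that $\dot x_i=x_{i+1}$ for $i<r$ and $\dot x_r=q+bu$. The signal $w$ is not measured. It is generated by an exosystem

$$
\dot w=s(w) \tag{2}
$$

evolving in a compact invariant set $\mathrm W$. The regulator reads $y$ and has to keep the trajectories bounded. Regulation is *asymptotic* if $y\to0$, and *practical* if $\limsup|y|$ can be made arbitrarily small by tuning. It is *approximate* if $\limsup|y|$ is bounded by a performance index, which here is the prediction error of a model.

Asymptotic regulators contain an internal model of the input that holds $y$ at zero. Such models exist under weak conditions [2], but they are seldom computable. Bin, Bernard and Marconi [1] proposed to identify the model online. Their main theorem gives boundedness, practical regulation and approximate regulation for a whole class of identifiers.

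That theorem needs no model of $q$, but it needs a good model of the high-frequency gain $b$. The designer must know a constant matrix $\mathbf b$ and a number $\mu\in(0,1)$ such that

$$
\big|(b(w,z,x)-\mathbf b)\mathbf b^{-1}\big|\le 1-\mu\quad\text{everywhere}. \tag{3}
$$

This excludes a gain of unknown sign, a gain that rotates through a full turn, and every gain that loses rank.

We prove the conclusions of [1] for a regulator that uses no model of $b$. We keep the strong minimum-phase assumption and the knowledge of $r$. The gain may be any locally Lipschitz invertible matrix function, and the plant may also pass through singularities of $b$ of the kind described in Definition 1. In the singular case, the input is not claimed to be bounded uniformly in the tuning, and approximate regulation needs a continuous error-zeroing input. We also replace the constant that relates the regulation error to the prediction error in [1] by a factor that can be made arbitrarily small.

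Section II gives the assumptions and reviews earlier work. Sections III and IV present the regulator and the main result. Section V discusses necessity, Section VI gives an example, and Section VII proves the main result.

*Notation:* Norms are Euclidean or induced, $|p|_{\mathcal S}$ is the distance from $p$ to a set $\mathcal S$, and $\operatorname{sv}_{\min}$ is the smallest singular value. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. For signals defined almost everywhere, suprema and upper limits are essential. We write $p:=(w,z,x)$, always with $w\in\mathrm W$.

## II. The Framework

### A. Standing Assumptions

**A1)** *The functions $s$, $f$, $q$ and $b$ are locally Lipschitz.*

**A2)** *There exist a continuous $\pi:\mathrm W\to\mathbb R^{n_z}$, a function $\beta_0\in\mathcal{KL}$ and a locally Lipschitz $\rho_0\in\mathcal K$ such that, for every continuous input $x$, the solutions of the $(w,z)$ subsystem satisfy*

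$$
|z(t)-\pi(w(t))|\le\max\Big\{\beta_0\big(|z(0)-\pi(w(0))|,t\big),\ \rho_0\big(\sup_{[0,t]}|x|\big)\Big\}. \tag{4}
$$

A2 follows from the minimum-phase assumption of [1]. There $\pi$ is $\mathcal C^1$, so $|z-\pi(w)|$ is equivalent to the distance from its graph. We measure the distance from the ideal steady state by

$$
D(p):=|z-\pi(w)|+|x|.
$$

Let $\mathcal P_0$ be a compact set of initial values of $p$. Let $\kappa$ be any locally Lipschitz function for which the origin of $\dot x=Ax+B\kappa(x)$ is globally asymptotically stable. The desired behavior is that of the *ideal loop*

$$
\dot w=s(w),\qquad \dot z=f(p),\qquad \dot x=Ax+B\kappa(x). \tag{5}
$$

Its solution from $p(0)$ is denoted by $p^\circ=(w,z^\circ,x^\circ)$. Let $\mathcal P$ be the closure of the union of its forward trajectories from $\mathcal P_0$. By A2, $\mathcal P$ is compact.

Split the state as $p=(w,a,x_r)$, with $a:=(z,x_1,\dots,x_{r-1})$. The velocity

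$$
\dot a=\mathbf f(p):=(f(p),x_2,\dots,x_r)
$$

does not contain $u$. Let $\Sigma:=\{p\mid\det b(p)=0\}$.

**Definition 1.** A point $p_0$ is *passable with radius $\epsilon>0$* if no curve $p(t)=(w(t),a(t),x_r(t))$, defined on an interval of positive length, has all of the following properties:

- $p(t)\in\Sigma$ and $|p(t)-p_0|\le\epsilon$ for all $t$;
- $w$ solves (2);
- $a$ is Lipschitz and $|\dot a-\mathbf f(p_0)|\le\epsilon$ almost everywhere.

No regularity is asked of $x_r(\cdot)$. A point is *passable* if it is passable with some radius.

**A3)** *Every point of $\mathcal P$ is passable.*

A3 asks that the variables not directly driven by $u$ carry the plant out of each singularity. It holds in each of the following cases.

**(a) Invertible gain.** The matrix $b$ is invertible on $\mathcal P$. Small balls around points of $\mathcal P$ then do not meet $\Sigma$. This case contains (3).

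**(b) Exogenous singularities.** There is a set $\mathrm W_0\subset\mathrm W$ such that $w\in\mathrm W_0$ on $\Sigma$, and no solution of (2) stays in $\mathrm W_0$ during an interval of positive length.

**(c) Transversal crossings.** Near each $p_0\in\mathcal P\cap\Sigma$, the set $\Sigma$ is contained in $\{S(w,a)=0\}$, for a $\mathcal C^1$ function $S$ with $\frac{\partial S}{\partial w}s+\frac{\partial S}{\partial a}\mathbf f\ne0$ at $p_0$. For small $\epsilon$, $S$ would then be strictly monotone along a curve as in Definition 1, which is impossible.

In case (b), and when $b$ is invertible everywhere, A3 holds for every $\mathcal P_0$ and our results are semiglobal. The next assumption is used only for approximate regulation. It is automatic when $b$ is invertible everywhere.

**A4)** *There exists a continuous $u^\star:\mathrm W\to\mathbb R^m$ such that*

$$
q(w,\pi(w),0)+b(w,\pi(w),0)u^\star(w)=0. \tag{6}
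$$

### B. Previous Approaches

Condition (3) comes from the extended high-gain observers of [3], [4]. It is retained in the Gaussian-process extension [5] of [1]. A known nonlinear nominal gain replaces $\mathbf b$ in [6]. The recent regulator [7] is global and asymptotic for any relative degree. It concerns single-input plants with a positive constant gain, a linear exosystem and a polynomial $u^\star$.

Linear time-invariant stabilizers cannot dispense with information on $b$. For $\dot y=\pm u$, the determinant of the closed-loop matrix changes sign with the gain, so the two matrices cannot both be Hurwitz. Nussbaum gains [8] are the classical remedy for a fixed unknown sign. Scheinker and Krstić [9] use oscillating state feedback whose average is a feedback through $b^\top$. They obtain practical stabilization even when the gain crosses zero, and related averaging gives practical output regulation in [10]. Tracking through state-dependent singularities is studied in [11], [12], with a known plant model.

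Our design borrows four ideas besides the architecture of [1].

- Feedback through $b^\top$ as a way around an unknown direction is taken from [9].
- Linear periodic controllers that probe the plant with scaled copies of measured signals were developed by Miller [13], for single-input linear time-varying plants.
- The identity that gives the transpose of an unknown system from $m^2$ experiments is used in iterative learning control; see [14] and [15, Eq. (29)].
- Matching the desired motion to the initial state, in order to avoid a reaching phase, is familiar from integral sliding modes [16].

The resulting averaged error system has the skew-symmetric structure studied in [17].

### C. Contribution of the Paper

Compared with [1, Theorem 1], we replace (3) by A3, make the factor multiplying the prediction error tend to zero, and use only samples of $y$, which may carry small noise. Compared with [9], [10], the probing signal vanishes with the error, so an exact model gives asymptotic regulation at a fixed gain and sampling rate. Compared with [11], [12], neither the plant nor the location of its singularities enters the control law. We are not aware of an earlier prediction-error bound for (1) without a model of $b$, even in case (a).

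## III. The Regulator

The regulator has a tuning parameter $\ell\ge1$ and works in cycles $[t_n,t_{n+1})$. During the $n$th cycle,

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+B\kappa(\hat x), &\qquad \dot{\bar u}&=-\ell v_n+\psi(\theta,\eta,\bar u),\\
\dot\eta&=F\eta+G\bar u, & u&=\bar u-v_n+\Pi(t)\sigma_n .
\end{aligned} \tag{7}
$$

The identifier state $(\xi,\theta)$ lies in a finite-dimensional space $\Xi\times\Theta$. It changes only at the ticks of a separate clock, according to

$$
\xi^+=\varphi(\xi,\eta,\bar u),\qquad\theta^+=\vartheta(\xi).
$$

### A. The Clocks

Let $H:=\ell^{-2}$, $t_n:=nH$ and $h:=H/(2m^2r)$. The output is sampled with period $h$, and each cycle consists of $2m^2$ slots of length $rh$. The identifier is updated at times $T_1,T_2,\dots$. With $T_0:=0$, these satisfy $\underline T\le T_{j+1}-T_j\le\overline T$, for arbitrary constants $\overline T\ge\underline T>0$.

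The measured output is $y+\nu$, where $\nu$ is noise. Only the samples of $\nu$ matter, so we take it continuous.

Let $\nabla g(t):=(g(t)-g(t-h))/h$. If $g^{(i-1)}$ is absolutely continuous, then

$$
\nabla^ig(t)=\int_{[0,1]^i}g^{(i)}\big(t-h(\lambda_1+\dots+\lambda_i)\big)\,d\lambda . \tag{8}
$$

Thus $\nabla^ig(t)$ is a weighted average of $g^{(i)}$ over $[t-ih,t]$.

### B. The Stabilizing Action

Let $E_{ij}$ be the $m\times m$ matrix with a one in position $(i,j)$ and zeros elsewhere. List the matrices $\pm E_{ij}$ as $\Pi_1,\dots,\Pi_{2m^2}$, and set $\Pi(t):=\Pi_k$ in the $k$th slot of each cycle. Since $E_{ij}ME_{ij}=M_{ji}E_{ij}$,

$$
\sum_k\Pi_k=0,\qquad \frac12\sum_k\Pi_kM\Pi_k=M^\top\quad\text{for all }M\in\mathbb R^{m\times m}. \tag{9}
$$

We set $\sigma_0=\sigma_1=v_0=v_1=0$. The reference model $\hat x$ is started at time $H$ from

$$
\hat x_i(H):=\nabla^{i-1}(y+\nu)(H),\qquad i=1,\dots,r. \tag{10}
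$$

With $\tilde y:=y+\nu-\hat x_1$, we define for $n\ge1$

$$
\sigma_{n+1}:=\ell\,(\nabla+1)^{r-1}\tilde y(t_{n+1}),\qquad
v_{n+1}:=\frac12\sum_{k=1}^{2m^2}\Pi_k\,\nabla^r\tilde y(t_n+krh). \tag{11}
$$

The idea is that the probe $\Pi_k\sigma_n$ adds $b\Pi_k\sigma_n$ to $y^{(r)}$. By (9), the sum in (11) discards what is constant over a cycle and returns approximately $b^\top\sigma_n$. So (7) applies a proportional-integral action through $b^\top$ without estimating $b$. Apart from the start-up and the term $\psi$, the map from $\tilde y$ to $u$ is linear and periodic.

### C. The Internal Model Unit

We take any pair $(F,G)$ with $F$ Hurwitz; the choice made in [1], [2] is admissible. Under A4, let

$$
\tau(w_0):=\int_{-\infty}^0\exp(-Ft)\,Gu^\star(w(t))\,dt,
$$

where $w$ solves (2) with $w(0)=w_0$. The map $\tau$ is continuous, and along (2)

$$
\tfrac{d}{dt}\tau(w)=F\tau(w)+Gu^\star(w). \tag{12}
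$$

Neither $\tau$ nor $u^\star$ appears in (7).

### D. The Identifier

The identifier fits a model $\hat\gamma(\theta,\cdot)$ to the relation between $\tau(w)$ and $u^\star(w)$. The fit is judged by a cost $\mathcal J(j,\theta)$ built from the past samples of $u^\star(w)-\hat\gamma(\theta,\tau(w))$. With $\mathsf d(j)$ the value of $(\eta-\tau(w),\bar u-u^\star(w))$ at $T_{j+1}$, the update reads

$$
\xi(j+1)=\varphi\Big(\xi(j),\ \big(\tau,u^\star\big)(w(T_{j+1}))+\mathsf d(j)\Big),\qquad \theta(j+1)=\vartheta(\xi(j)). \tag{13}
$$

The following requirement is that of [1, Definition 1]. In it, $\mathsf d$ is an arbitrary input.

**Definition 2.** The *identifier requirement* holds if there exist $\beta_\xi\in\mathcal{KL}$, locally Lipschitz $\rho_\xi,\rho_\theta\in\mathcal K$ and a compact $\Xi^\star\subset\Xi$ with the following property. For each solution of (13), there are an index $j^\star$ and a solution $(\xi^\star,\theta^\star)$, with the same $w$, the same clock and $\mathsf d=0$, such that $\xi^\star(j)\in\Xi^\star$ for $j\ge j^\star$ and:

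1. **Optimality:** $\theta^\star(j)$ minimizes $\mathcal J(j,\cdot)$ for $j\ge j^\star$.
2. **Stability:** for all $j\ge i\ge0$,
$$
|\xi(j)-\xi^\star(j)|\le\max\Big\{\beta_\xi\big(|\xi(i)-\xi^\star(i)|,j-i\big),\ \rho_\xi\big(\max_{i\le k\le j}|\mathsf d(k)|\big)\Big\}.
$$
3. **Regularity:** $|\vartheta(\xi)-\vartheta(\xi')|\le\rho_\theta(|\xi-\xi'|)$ on $\Xi\times\Xi^\star$. The map $\hat\gamma$ is $\mathcal C^1$ in $\eta$, and $\partial\hat\gamma/\partial\eta$ is locally Lipschitz.

**Remark 1.** In [1] the stability estimate is displayed for $i=0$, while the proof uses its asymptotic form. We write it for every $i$, which is what yields that form. The mini-batch identifier of [1] satisfies this version, and so does the least-squares identifier when its maps are chosen Lipschitz. In both cases $\xi-\xi^\star$ obeys a stable linear recursion whose input is linearly bounded by $|\mathsf d|$.

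The *optimal prediction error* is

$$
\varepsilon^\star(t):=u^\star(w(t))-\hat\gamma\big(\theta^\star(j),\tau(w(t))\big),\qquad t\in[T_j,T_{j+1}).
$$

Finally, $\psi$ is a locally Lipschitz function with $|\psi|\le\bar\psi$ for some $\bar\psi$. Whenever the identifier requirement is invoked, we also require, as in [1], that

$$
\psi(\theta,\eta,\bar u)=\frac{\partial\hat\gamma}{\partial\eta}(\theta,\eta)\,(F\eta+G\bar u) \tag{14}
$$

on the compact set $\vartheta(\Xi^\star)\times\tau(\mathrm W)\times u^\star(\mathrm W)$. Saturating the right-hand side at a large enough level gives such a function.

## IV. Main Result

Fix a compact set $\mathrm U_0\subset\mathbb R^m$. A maximal closed-loop solution is *admissible* if $p(0)\in\mathcal P_0$, $\bar u(0)\in\mathrm U_0$ and $|\nu(t)|\le h^r/\ell$ for all $t$. The initial values of $\eta$, $\xi$ and $\theta$ are arbitrary. We write

$$
\bar\varepsilon:=\limsup_{t\to\infty}|\varepsilon^\star(t)|,\qquad \bar\nu:=h^{-r}\limsup_{t\to\infty}|\nu(t)| .
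$$

**Theorem 1.** *Suppose that A1, A2 and A3 hold. There exist $C>0$ and a positive function $\delta$ with $\delta(\ell)\to0$ as $\ell\to\infty$, both depending only on (1), (2), $\kappa$, $\mathcal P_0$ and $\mathrm U_0$, with the following property. For every choice of $(F,G)$, clock bounds, identifier and $\psi$ as in Section III, there is $\ell^\star$ such that, for $\ell\ge\ell^\star$, every admissible solution satisfies:*

1. *It is defined for all $t\ge0$, and $p$, $\hat x$, $\bar u$, $\eta$, $\sigma_n$, $v_n$ and $u$ are bounded.*

2. *One has $|x(t)-\hat x(t)|\le C\delta(\ell)$ for $t\ge H$, and*
$$
\limsup_{t\to\infty}D(p(t))\le C\delta(\ell). \tag{15}
$$
*Moreover, $\sup_{t\ge0}|p(t)-p^\circ(t)|\to0$ as $\ell\to\infty$, uniformly over admissible solutions.*

3. *If A4 and the identifier requirement hold, then $(\xi,\theta)$ is bounded and*
$$
\limsup_{t\to\infty}D(p(t))\le C\delta(\ell)\,(\bar\varepsilon+\bar\nu). \tag{16}
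$$
*For a constant $\alpha$ that depends on the regulator but not on the solution,*
$$
\limsup_{t\to\infty}\big(|u-u^\star(w)|+|\bar u-u^\star(w)|+|\eta-\tau(w)|+|\xi-\xi^\star|+|\theta-\theta^\star|\big)\le\alpha(\bar\varepsilon+\bar\nu). \tag{17}
$$

4. *If $b$ is invertible on $\mathcal P$, then $\delta(\ell)\le C/\ell$ and, for all $t\ge0$,*
$$
|u(t)|\le C,\qquad |q(p)+b(p)u-\kappa(x)|\le C\Big(\exp(-\ell t/C)+\frac{1+\bar\psi}{\ell}\Big). \tag{18}
$$
*The same bounds hold with $\bar u$ in place of $u$.*

The proof is in Section VII. The first two claims give boundedness, practical regulation and recovery of the ideal transient. They need neither a good identifier nor an error-zeroing input. Without noise, (15) and (16) combine into

$$
\limsup_{t\to\infty}|y(t)|\le C\delta(\ell)\min\{1,\bar\varepsilon\}.
$$

The benefits of a larger gain and of a better model therefore multiply, with a constant that does not depend on the identifier. If $\bar\varepsilon=\bar\nu=0$, then $y\to0$ and $u-u^\star(w)\to0$ for each fixed $\ell\ge\ell^\star$.

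**Remark 2.** Under (3), A3 and A4 hold for every $\mathcal P_0$, and the fourth claim applies. The input is then bounded independently of $\ell$, the internal model and the identifier, although no saturation acts on it. By (15), (18) and (12), the upper limits of $|\bar u-u^\star(w)|$ and $|\eta-\tau(w)|$ are $O(1/\ell)$. Each of the three claims of [1, Theorem 1] thus has its counterpart here.

**Remark 3.** The price is a sampling period of order $\ell^{-2}$ and a correspondingly small noise margin. When singularities are crossed, the input is bounded for each $\ell$, but its bound may grow with $\ell$.

**Remark 4.** The theorem extends to plants that are not affine in $u$. Replace $q+bu$ by a $\mathcal C^1$ map $Q(p,u)$ with locally Lipschitz derivative, such that each $Q(p,\cdot)$ is a diffeomorphism of $\mathbb R^m$. Take $\dot u$ as the new input and $x_{r+1}:=Q(p,u)$ as a coordinate. The result has the form (1), with relative degree $r+1$, the same $z$ subsystem and the invertible gain $\partial Q/\partial u$. Theorem 1 applies to it semiglobally, with no monotonicity condition on $Q$.

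## V. On the Necessity of the Gain Condition

When the gain depends on the exosystem alone, the condition cannot be weakened, whatever the regulator.

**Proposition 1.** *Let $s$ and $b=b(w)$ be locally Lipschitz. The following are equivalent.*

1. *No solution of (2) has $\det b(w(t))=0$ throughout an interval of positive length.*
2. *The conclusions of Theorem 1 hold for all $f,q$ satisfying A1 and A2, and all compact $\mathcal P_0$.*
3. *For all $f,q$ satisfying A1, A2 and A4, and every initial state, some locally integrable input gives a solution of (1) defined for all $t\ge0$.*

*Proof.* Item 1 is case (b) of A3, so it implies item 2. Item 2 implies item 3.

Suppose that item 1 fails on an open interval. Shift to $t=0$ a time in this interval at which the rank of $b(w(t))$ is maximal. The rank is constant near $0$. The orthogonal projector $P(t)$ onto $\ker b(w(t))^\top$ is therefore nonzero and Lipschitz near $0$.

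Take a unit vector $\lambda_0$ in the range of $P(0)$ and put $\lambda(t):=P(t)\lambda_0$. On some interval $[0,\bar t]$, and for some $L>0$,

$$
\lambda^\top b=0,\qquad |\lambda|\le1,\qquad \lambda^\top\lambda_0\ge\tfrac12,\qquad|\dot\lambda|\le L .
$$

Choose $f=-z$ and $q=|x_r|^2\lambda_0$. Then A1, A2 and A4 hold, with $\pi=0$ and $u^\star=0$. For every input, $V:=\lambda^\top x_r$ satisfies

$$
\dot V\ge\tfrac12|x_r|^2-L|x_r|\ge\tfrac14V^2\qquad\text{whenever }V\ge4L .
$$

If $V(0)>\max\{4L,4/\bar t\}$, the solution escapes to infinity before $\bar t$. So item 3 fails. $\square$

We do not claim that A3 is necessary for every state-dependent gain. The special role of $x_r$ in Definition 1 cannot be dropped, however. Consider $\dot x=(x-1)u$ with $x(0)=2$. The ideal trajectory crosses the singularity at nonzero speed, yet $x(t)>1$ for all $t$ under every input. The next section shows that transversality cannot be dropped from case (c) either.

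## VI. Example

Consider a Duffing oscillator controlled through its stiffness,

$$
\ddot Y=-k_1Y-k_3Y^3+k_0Yu ,
$$

with uncertain coefficients and with $k_0\neq0$ of unknown sign. It must track $w_1$, where $\dot w_1=w_2$, $\dot w_2=-w_1$ and $|w|=1$. With $x:=(Y-w_1,\dot Y-w_2)$, the plant has the form (1) with $b=k_0(x_1+w_1)$. The gain changes sign twice in each period of the desired motion, so (3) fails.

Take $\kappa(x)=-x_1-x_2$, for which $|x^\circ|$ is nonincreasing. Let $\mathcal P_0$ be any compact subset of $\{|x|<1\}$. The equalities $Y=\dot Y=0$ imply $|x|=1$, so they never hold together on $\mathcal P$. Case (c) therefore applies with $S=x_1+w_1$. The radius one is the largest possible: from $x(0)=-w(0)$, the oscillator stays at rest under every input.

A4 holds with $u^\star=(k_1-1+k_3w_1^2)/k_0$. Suppose that $k_3\ne0$ and $k_1-1+k_3/2\ne0$. Then $u^\star(w(t))$ is a nonzero constant plus a nonzero sinusoid of frequency $2$.

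Let $(F,G)$ be controllable and of dimension three. If $g^\top\tau\equiv0$ for a vector $g$, then $g^\top(\lambda I-F)^{-1}G$ vanishes at $\lambda=0,\pm2\mathrm i$. Its numerator has degree at most two, so $g=0$ by controllability. The components of $\tau(w(t))$ thus form a basis of the span of $1$, $\cos2t$ and $\sin2t$. Hence $u^\star=\theta_0^\top\tau$ for some $\theta_0$.

Use the least-squares identifier of [1] with regressor $\eta$, no regularization, and a constant clock period that is not a multiple of $\pi/2$. Three consecutive samples of $\tau(w)$ are linearly independent, uniformly in $w$. This gives the excitation condition of [1, Proposition 1], under which that identifier satisfies the identifier requirement. The optimal parameter is eventually $\theta_0$, so $\bar\varepsilon=0$. Without noise, Theorem 1 gives $Y(t)-w_1(t)\to0$ with a bounded input, for every large $\ell$.

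If viscous damping is added to the oscillator, (6) has no solution at $w_1=0$. The first two claims of Theorem 1 still hold.

## VII. Proof of Theorem 1

Throughout, $\ell\ge\max\{1,\bar\psi\}$, and $\ell$ is increased finitely many times. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on (1), (2), $\kappa$, $\mathcal P_0$ and $\mathrm U_0$. We write $b(t):=b(p(t))$ and, for $t\ge H$,

$$
e:=x-\hat x,\qquad \chi:=\Big(\frac d{dt}+1\Big)^{r-1}e_1=\sum_{i=1}^r\binom{r-1}{i-1}e_i .
$$

### A. Stability Analysis

If $p_0$ is passable with radius $\epsilon$, it is passable with every smaller radius. Moreover, each $p_1$ with $|p_1-p_0|+|\mathbf f(p_1)-\mathbf f(p_0)|<\epsilon/2$ is passable with radius $\epsilon/2$. By compactness, one radius $\epsilon_0\in(0,1]$ serves all points of $\mathcal P$.

Let $L_0\ge1$ be a Lipschitz constant of $\mathbf f$ on $\{|p|_{\mathcal P}\le1\}$. Fix $0<\varrho\le\epsilon_0/(4L_0)$ and put

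$$
\Omega:=\{p\mid |p|_{\mathcal P}\le\varrho\}.
$$

If $b$ is invertible on $\mathcal P$, take $\varrho$ so small that $b$ is invertible on $\Omega$.

On $[0,H)$ we have $u=\bar u$ and $|\bar u|\le|\bar u(0)|+H\bar\psi\le C$. For large $\ell$, the solution therefore exists on $[0,H]$ with $|\dot p|\le C$. From (8), (10) and the noise bound,

$$
\sup_{[0,H]}|p-p(0)|\le CH,\qquad |e(H)|\le CH. \tag{19}
$$

The vector $(e_1,\dots,e_{r-1})$ obeys a Hurwitz linear system with input $\chi$. Hence

$$
\sup_{[H,t]}|e|\le C\Big(H+\sup_{[H,t]}|\chi|\Big),\qquad \limsup_{t\to\infty}|e|\le C\limsup_{t\to\infty}|\chi|, \tag{20}
$$

where the second inequality applies to complete solutions.

The three lemmas of this subsection are proved in the Appendix.

**Lemma 1.** *For each $\epsilon>0$ there is $\varrho_1\in(0,\varrho]$ such that, for all large $\ell$, the bound $|e|\le\varrho_1$ on $[H,t]$ implies $|p-p^\circ|\le\epsilon$ on $[0,t]$.*

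Fix the $\varrho_1$ that corresponds to $\epsilon=\varrho$. Let $\mathcal I=[H,T^\star)$ be the maximal interval of this form on which the solution exists and

$$
|e|\le\varrho_1,\qquad|\bar u|\le\ell. \tag{21}
$$

For large $\ell$, $T^\star>H$ and $p\in\Omega$ on $\mathcal I$.

We first bound the input roughly. By (8) and (11), $|\sigma_n|\le C\ell$ for $t_n\in\mathcal I$. During the $n$th cycle,

$$
\dot e_r=q-\kappa(\hat x)+b(\bar u+\Pi\sigma_n)-bv_n,\qquad |b(t)-b(t_n)|\le CH(\ell+|v_n|).
$$

By (9), the constant $b(t_n)v_n$ does not contribute to $v_{n+1}$. So, for a constant $C_1$ and for $t_{n+1}\in\mathcal I$,

$$
|v_{n+1}|\le C_1\ell+C_1\ell^{-2}(\ell+|v_n|)|v_n| .
$$

Since $v_1=0$, induction gives $|v_n|\le2C_1\ell$ for large $\ell$. Consequently

$$
|u|\le C\ell,\qquad |b|\le C,\qquad|\dot b|\le C\ell\qquad\text{on }\mathcal I. \tag{22}
$$

For a square matrix $M$, define

$$
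\mathcal A(M):=\begin{pmatrix}-MM^\top&M\\-M^\top&0\end{pmatrix}.
$$

Let $\Phi$ be the transition matrix of $\dot\zeta=\ell\mathcal A(b(t))\zeta$ on $\mathcal I$.

**Lemma 2.** *There is a function $\delta(\ell)\ge1/\ell$, tending to zero and depending only on the same data as $C$, such that for large $\ell$*

$$
|\Phi(t,t')|\le2\cdot2^{-(t-t')/\delta(\ell)}\qquad\text{for all }t\ge t'\text{ in }\mathcal I. \tag{23}
$$

*If $b$ is invertible on $\mathcal P$, one can take $\delta(\ell)\le C/\ell$.*

From now on $\delta=\delta(\ell)$. Each claim of the theorem follows by comparing $\bar u$ with a suitable locally Lipschitz signal $c:\mathcal I\to\mathbb R^m$. Given $c$, define for $t\in[t_n,t_{n+1})$

$$
\begin{aligned}
\zeta&:=\operatorname{col}(\chi,\zeta_2),\qquad \zeta_2:=(\bar u-c)/\ell,\\
N&:=|\zeta|+(|\sigma_n|+|v_n|)/\ell,\\
g&:=q(p)+b(p)c-\kappa(\hat x),\\
d&:=|g|+|e|+\ell^{-1}\big(|\psi(\theta,\eta,\bar u)-\dot c|+\exp(-t)\big)+h^{-r}|\nu| .
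\end{aligned}
$$

By (7), both $|u-c|$ and $|\bar u-c|$ are at most $\ell N$.

**Lemma 3.** *For large $\ell$, every such $c$, and almost every $t\in\mathcal I$,*

$$
N(t)\le C\big(2^{-(t-H)/\delta}+\delta\big)|\zeta(H)|+C\delta\sup_{[H,t]}d . \tag{24}
$$

*If $T^\star=\infty$ and $d$ is bounded, then*

$$
\limsup_{t\to\infty}N\le C\delta\limsup_{t\to\infty}d . \tag{25}
$$

Apply Lemma 3 with $c=0$. Then $d\le C$ on $\mathcal I$, and $|\zeta(H)|\le C/\ell\le C\delta$. By (24), (20) and continuity,

$$
|e|\le C\delta,\qquad|\bar u|\le C\delta\ell\qquad\text{on }\mathcal I. \tag{26}
$$

For large $\ell$, these bounds are at most half of those in (21). The state $\eta$ is bounded because $F$ is Hurwitz. A bounded interval contains finitely many updates, and between updates the closed loop is a locally Lipschitz differential equation. If $T^\star$ were finite, the solution would therefore extend beyond $T^\star$ with (21) still valid. Hence $T^\star=\infty$, and the first claim follows.

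### B. Practical Regulation

The bound on $x-\hat x$ is (26). Together with Lemma 1, it gives the uniform convergence of $p$ to $p^\circ$.

Applying (4) from arbitrarily late initial times gives $\limsup|z-\pi(w)|\le\rho_0(\limsup|x|)$. Since $\hat x\to0$ and $\rho_0$ is locally Lipschitz,

$$
\limsup_{t\to\infty}D(p)\le C\limsup_{t\to\infty}|e| . \tag{27}
$$

This proves (15) and the second claim.

For the fourth claim, we have $\delta\le C/\ell$, and we choose

$$
c:=b(p)^{-1}\big(\kappa(\hat x)-q(p)\big).
$$

Then $g=0$, $|c|\le C$ and $|\zeta(H)|\le C/\ell$. Also $|\dot c|\le C(1+|u|)\le C(1+\ell N)$. With (20) and the noise bound, this gives

$$
\sup_{[H,t]}d\le C\sup_{[H,t]}N+C(1+\bar\psi)/\ell .
$$

Insert this in (24) and absorb the term in $\sup N$, which is possible for large $\ell$. Since $\bar\psi\le\ell$, we obtain $N\le C/\ell$. Hence $|u|,|\bar u|\le C$ and $d\le C(1+\bar\psi)/\ell$. A second use of (24) yields

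$$
\ell N(t)\le C\,2^{-(t-H)/\delta}+C(1+\bar\psi)/\ell .
$$

Now $q+bu-\kappa(x)=b(u-c)+\kappa(\hat x)-\kappa(x)$, and likewise for $\bar u$. This proves (18) for almost every $t\ge H$, and for every $t\ge H$ by right continuity. On $[0,H)$, (18) holds because $u=\bar u$ is bounded and $\ell t\le1$.

### C. Asymptotic Behavior

Assume A4 and the identifier requirement. The input $\mathsf d$ in (13) is bounded, so $(\xi,\theta)$ is bounded by the stability and regularity items. If $\bar\varepsilon=\infty$ there is nothing more to prove, so let $\bar\varepsilon<\infty$.

Put $\bar U:=\limsup|\bar u-u^\star(w)|$. By (12), $\limsup|\eta-\tau(w)|$ is at most a multiple of $\bar U$, with a factor depending on $(F,G)$. The stability item, used with $i$ arbitrarily large, and the regularity item then give

$$
\limsup_{t\to\infty}\big(|\bar u-u^\star(w)|+|\eta-\tau(w)|+|\xi-\xi^\star|+|\theta-\theta^\star|\big)\le\rho(\bar U). \tag{28}
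$$

Here $\rho\in\mathcal K$ is locally Lipschitz and independent of $\ell$ and of the solution.

Let $\gamma^\star(t):=\hat\gamma(\theta^\star(j),\tau(w(t)))$ on $[T_j,T_{j+1})$. By (12) and (14), $\dot\gamma^\star=\psi(\theta^\star,\tau(w),u^\star(w))$ on these intervals for $j>j^\star$. These arguments of $\psi$ lie in a fixed compact set, and $\psi$ is bounded and locally Lipschitz. Hence

$$
\limsup_{t\to\infty}|\psi(\theta,\eta,\bar u)-\dot\gamma^\star|\le L'\min\{1,\rho(\bar U)\}\le L\bar U, \tag{29}
$$

with $L'$ and $L$ independent of $\ell$ and of the solution.

At $T_j$, the signal $\gamma^\star=u^\star(w)-\varepsilon^\star$ has a jump $\Delta_j$. Since $u^\star(w)$ is continuous, $\limsup|\Delta_j|\le2\bar\varepsilon$. Let $\Delta_0:=0$ and $\ell\ge1/\underline T$, and choose

$$
c(t):=\gamma^\star(t)-\Delta_j\max\{0,\,1-\ell(t-T_j)\},\qquad t\in[T_j,T_{j+1}).
$$

This signal is continuous at the ticks, bounded and Lipschitz, so $d$ and $N$ are bounded. Moreover,

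$$
\limsup|c-u^\star(w)|\le3\bar\varepsilon,\qquad \limsup\ell^{-1}|\dot c-\dot\gamma^\star|\le2\bar\varepsilon . \tag{30}
$$

Let $\bar N:=\limsup N$. Then $\bar U\le\ell\bar N+3\bar\varepsilon$. By (20) and (27), the upper limits of $|e|$ and $D(p)$ are at most $C\bar N$. By (6) and $\kappa(0)=0$,

$$
|g|\le C\big(D(p)+|c-u^\star(w)|+|\hat x|\big).
$$

Combining these estimates with (29) and (30) gives

$$
\limsup_{t\to\infty}d\le(C+L)\bar N+(C+3L/\ell)\,\bar\varepsilon+\bar\nu .
$$

Insert this in (25). Take $\ell\ge L$ so large that the resulting coefficient of $\bar N$ on the right is at most $1/2$. Then

$$
\bar N\le C\delta\,(\bar\varepsilon+\bar\nu),
$$

with $C$ independent of $L$. This proves (16).

Both $\bar U$ and $\limsup|u-u^\star(w)|$ are at most $\ell\bar N+3\bar\varepsilon$, and therefore at most $C\ell\delta(\bar\varepsilon+\bar\nu)$. By (21), $\bar U\le\ell+\max|u^\star|$, and $\rho$ is Lipschitz on this range. Thus (28) gives (17). $\square$

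## VIII. Conclusion

For strongly minimum-phase normal forms of known relative degree, identification-based regulation does not need a model of the high-frequency gain. Linear periodic probing supplies the required direction and carries the loop through passable singularities. When a continuous error-zeroing input exists, it also makes the effect of the prediction error on the output arbitrarily small. Two questions remain open: a necessary and sufficient condition for general state-dependent singularities, and the best trade-off between sampling rate and noise tolerance.

## Appendix

### A. Proof of Lemma 1

By (19), $|\hat x(H)-x^\circ(H)|\le CH$. Both signals solve the same globally asymptotically stable equation from a fixed compact set. They are therefore uniformly bounded, and smaller than any given tolerance after a fixed time. Up to that time, Gronwall's inequality bounds their difference by a multiple of $H$. Thus $\sup_{t\ge H}|\hat x-x^\circ|\to0$ uniformly as $\ell\to\infty$. For any fixed $\varrho_1$ and large $\ell$, it follows that $|x-x^\circ|\le2\varrho_1$ on $[0,t]$.

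By (4), $z$ and $z^\circ$ remain in a compact set independent of $\varrho_1\le1$. Choose $\epsilon'>0$ with $\rho_0(2\epsilon')\le\epsilon/4$, and a time $T'$ after which $|x^\circ|\le\epsilon'$ for all initial states in $\mathcal P_0$. Let $2\varrho_1\le\min\{\epsilon',\epsilon/2\}$.

Applying (4) from $T'$ gives a time $T''\ge T'$, independent of $\varrho_1$, after which $z$ and $z^\circ$ are both within $\epsilon/4$ of $\pi(w)$. Up to $T''$, Gronwall's inequality bounds $|z-z^\circ|$ by a multiple of $\varrho_1$. Reducing $\varrho_1$ makes this at most $\epsilon/2$. $\square$

### B. Proof of Lemma 2

*Step 1: every window contains a nonsingular interval.* Fix $\delta>0$. On $\mathcal I$, the signals $w$, $a$ and $\hat x$ are Lipschitz with constant $C$, and $|e|\le\varrho$. After a time shift, each piece of $p$ of duration $\delta$ is thus a continuous curve $p:[0,\delta]\to\Omega$ with

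$$
\dot w=s(w),\qquad\dot a=\mathbf f(p),\qquad|p(t)-p(0)|\le2\varrho+Ct . \tag{31}
$$

We claim that there are $\beta,\delta'>0$ such that every such curve has $\operatorname{sv}_{\min}b(p(t))\ge\beta$ on some subinterval of length $\delta'$.

Otherwise, there are such curves $p^k$ for which every subinterval of length $1/k$ contains a time with $\operatorname{sv}_{\min}b(p^k)<1/k$. By the Arzelà–Ascoli theorem, we may assume that $(w^k,a^k)$ converges uniformly to some $(w,a)$ and that $p^k(0)$ converges. The limit $w$ solves (2).

Choose $p_0\in\mathcal P$ within $\varrho$ of $\lim p^k(0)$. By (31), there is $\bar t\in(0,\delta]$ such that, for large $k$ and $t\in[0,\bar t]$,

$$
|p^k(t)-p_0|\le4\varrho\le\epsilon_0,\qquad|\dot a^k(t)-\mathbf f(p_0)|\le4L_0\varrho\le\epsilon_0 .
$$

The functions $a^k(t)-t\,\mathbf f(p_0)$ are $\epsilon_0$-Lipschitz on $[0,\bar t]$, and so is their limit. Hence $|\dot a-\mathbf f(p_0)|\le\epsilon_0$ almost everywhere there.

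For each $t\in[0,\bar t]$, choose $t^k\to t$ in $[0,\bar t]$ with $\operatorname{sv}_{\min}b(p^k(t^k))\to0$. A limit point of $p^k(t^k)$ has the form $(w(t),a(t),x_r(t))$, belongs to $\Sigma$, and is within $\epsilon_0$ of $p_0$. This curve contradicts the passability of $p_0$ with radius $\epsilon_0$. The claim is proved.

*Step 2: contraction on nonsingular intervals.* Along $\dot\zeta=\mathcal A(M(t))\zeta$, with $\zeta=\operatorname{col}(\zeta_1,\zeta_2)$,

$$
\tfrac d{dt}|\zeta|^2=-2|M^\top\zeta_1|^2 .
$$

In particular, $|\Phi(t,t')|\le1$ for $t\ge t'$, whether or not $b$ is singular.

With $C$ as in (22), consider the $C$-Lipschitz functions $M$ on $[0,1]$ with $|M|\le C$ and $\operatorname{sv}_{\min}M\ge\beta$. If $|\zeta(1)|=|\zeta(0)|$, then $\zeta_1\equiv0$. This gives $M\zeta_2\equiv0$ and so $\zeta\equiv0$. The transition matrix over $[0,1]$ therefore has norm less than one.

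These functions $M$ form a compact set in the uniform norm, and the transition matrix depends continuously on $M$. Its norm is thus at most some $\omega(\beta)<1$. By (22), this bound applies to $b$ in the time scale $\ell t$.

*Step 3: conclusion.* For each fixed $\delta$ and each $[t,t+\delta]\subset\mathcal I$, the two steps give

$$
|\Phi(t+\delta,t)|\le\omega(\beta)^{\lfloor\ell\delta'\rfloor}\le\tfrac12
$$

for all large $\ell$. Choose increasing thresholds $\ell_k\ge k$ beyond which this holds for $\delta=1/k$. Set $\delta(\ell):=1/k$ on $[\ell_k,\ell_{k+1})$. Together with $|\Phi|\le1$, this gives (23).

If $b$ is invertible on $\Omega$, take instead $\beta:=\min_\Omega\operatorname{sv}_{\min}b$ and an integer $n_0\ge1$ with $\omega(\beta)^{n_0}\le1/2$. Then (23) holds with $\delta(\ell):=n_0/\ell$. $\square$

### C. Proof of Lemma 3

Let $R(t)$ be the supremum of $N+d$ over the window $[t-3H,t]\cap\mathcal I$. Fix $t\in(t_n,t_{n+1})\cap\mathcal I$ and write $R=R(t)$. During the $i$th cycle,

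$$
\dot e_r=g+b\,(\ell\zeta_2-v_i+\Pi\sigma_i),\qquad \dot\zeta_2=-v_i+\ell^{-1}(\psi-\dot c). \tag{32}
$$

So $|\dot e|+|\dot\zeta|\le C\ell R$ on the window. Since $H=\ell^{-2}$, the signals $e$ and $\zeta$ vary by $O(R/\ell)$ over the window. By (22), $b$ varies by $O(1/\ell)$ over it.

*Step 1: the sampled signals.* We show that

$$
\sigma_i=\ell\chi(t)+O(R)\quad\text{for }i\in\{n-1,n\},\ i\ge1,\qquad\quad v_n=\ell\,b(t)^\top\chi(t)+O(R). \tag{33}
$$

For $i\ge2$, the samples that define $\sigma_i$ lie in the window. By (8), $\nabla^{k-1}e_1(t_i)=e_k(t)+O(R/\ell)$ for $k=1,\dots,r$. The noise contributes at most $C\ell hR\le CR$ to $\sigma_i$. This gives the first relation.

For $i=1$, the window starts at $H$, so the term $\ell^{-1}\exp(-t)$ in $d$ gives $1/\ell\le CR$. By (19), $\ell|\chi(H)|\le C/\ell$. Hence $\ell\chi(t)=O(R)$. This proves the first relation for $\sigma_1=0$, and the second for $v_1=0$.

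For $n\ge2$, let $t'$ lie in the $k$th slot of cycle $n-1$. By (32) and the bounds on the variations of $b$ and $\zeta_2$,

$$
\dot e_r(t')=b(t)\big(\ell\zeta_2(t)-v_{n-1}\big)+b(t)\Pi_k\sigma_{n-1}+O(R).
$$

By (8), the same expression holds for $\nabla^r\tilde y$ at the end of the slot, since the noise adds at most $2^rR$. The first term does not depend on $k$. Thus (9) and (11) give $v_n=b(t)^\top\sigma_{n-1}+O(R)$, which completes (33). In particular,

$$
N(t)\le C|\zeta(t)|+CR/\ell . \tag{34}
$$

*Step 2: removal of the probe.* On the $n$th cycle, define

$$
\varpi(t):=b(t_n)\Big(\int_{t_n}^t\Pi(t')\,dt'\Big)\sigma_n .
$$

By (9), $\varpi$ vanishes at both ends of every cycle, so it is absolutely continuous on compact subintervals of $\mathcal I$. It satisfies

$$
|\varpi|\le CR/\ell,\qquad\dot\varpi=b(t)\Pi\sigma_n+O(R).
$$

Let $\tilde\zeta:=\operatorname{col}(\chi-\varpi,\zeta_2)$. Since $\dot\chi=\dot e_r+O(|e|)$, relations (32) and (33) give, almost everywhere,

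$$
\dot{\tilde\zeta}=\ell\,\mathcal A(b(t))\,\tilde\zeta+O(R(t)),\qquad\tilde\zeta(H)=\zeta(H).
$$

*Step 3: the estimates.* Variation of constants, (23), (34) and $1/\ell\le\delta$ yield

$$
N(t)\le C\,2^{-(t-H)/\delta}|\zeta(H)|+C\int_H^t2^{-(t-t')/\delta}R(t')\,dt'+C\delta R(t). \tag{35}
$$

The last two terms are together at most $C\delta\big(\sup_{[H,t]}N+\sup_{[H,t]}d\big)$, and both suprema are finite. When $C\delta\le1/2$, taking suprema gives

$$
\sup_{[H,t]}N\le C|\zeta(H)|+C\delta\sup_{[H,t]}d .
$$

Substituting this into (35) proves (24).

If $T^\star=\infty$ and $d$ is bounded, then $N$ is bounded, and $\limsup R\le\limsup N+\limsup d$. Taking upper limits in (35) and absorbing the term in $\limsup N$ proves (25). $\square$
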